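\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{\bf Elementary Proofs for Inferential Wasserstein Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inferential Wasserstein GAN (iWGAN) of Chen, Gao and Wang rests on three linked theorems: an exact Gaussian autoencoder exists, the iWGAN objective is equivalent to the Wasserstein distance, and the empirical objective satisfies a generalization error bound. We give a short, elementary treatment of all three. The generalization bound is proved at full strength from one discriminator and one use of Hoeffding's inequality, and its Rademacher term turns out to be unnecessary. The existence theorem is proved at full strength, in every latent dimension, without the Nash embedding. The equivalence theorem is false as printed, as an example on the circle shows. We prove its inequalities as stated, its equalities for encoder classes with a universal approximation property, and its reconstruction claim for saddle points. The proof uses an encoder with finitely many values in place of the equality of the Monge and Kantorovich problems.
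\end{abstract}

\section{Introduction}

A latent variable model describes a data distribution $P_X$ on a space $\cX$ by the law of $G(Z)$, where $Z\sim N(0,I_p)$ and $G:\R^p\to\cX$ is a generator. There are two common ways to fit such a model in the $1$-Wasserstein distance. The Wasserstein GAN (WGAN) of \citet{arjovsky} works with the dual transport problem and trains a Lipschitz discriminator $f$. The Wasserstein autoencoder of \citet{tolstikhin} works with the primal problem and trains an encoder $Q:\cX\to\R^p$.

The iWGAN of \citet{cgw}, cited below as CGW, trains $G$, $Q$ and $f$ together. Its central result is their Theorem 2, which identifies the iWGAN objective with the Wasserstein distance and bounds the duality gap. That theorem relies on their Theorem 1, on the existence of an exact autoencoder. It leads to their Theorem 3, the generalization bound announced in their abstract. We keep this numbering, and all our comments refer to the arXiv version of their paper.

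\subsection{Related work}

\noindent{\bf Exact autoencoders.} CGW construct their encoder from the Nash embedding and the Rosenblatt transform. The statement is also a consequence of the classical isomorphism theorem for atomless measures \citep[Theorem 17.41]{kechris}. The usual proof of that theorem moves to $[0,1]$ by the Borel isomorphism theorem, applies a distribution function, and repairs a null set. We follow this outline. Since a left inverse suffices here, an explicit coding can replace the Borel isomorphism theorem.

\medskip
\noindent{\bf Autoencoders and optimal transport.} The result closest to our Theorem 2 is Theorem 2.1 of \citet{patrini}. For atomless data, a Lipschitz generator and a universal class of encoders, it expresses the Wasserstein distance as the infimum of a reconstruction error plus a latent penalty. Its proof uses the equality of the Monge and Kantorovich problems \citep{pratelli} and a right inverse of $G$. \citet{lee} point out a gap in the use of that inverse and repair it for injective $G$. \citet{qiu} state a version of the equivalence theorem of CGW for the class of all continuous encoders. Our device of cutting small cells according to a coupling comes from the proofs that transport maps approximate transport plans \citep{gangbo,ambrosio,pratelli}.

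\medskip
\noindent{\bf Generalization.} CGW control the empirical process over all discriminators, using symmetrization and two bounded-difference estimates. We freeze one optimal discriminator instead. This is the familiar reason why empirical transport costs are biased upward; see \citet{papp} for a study of that bias. We have not seen it applied to the iWGAN bound.

\subsection{Our Contributions}

We prove Theorems 1 and 3 of CGW in stronger forms, with fewer tools. We do not prove their Theorem 2 as printed, because it is false. Its equalities need a condition on the encoder class, and its last assertion fails for a general triple $(G,Q,f)$. We supply suitable hypotheses and then prove every conclusion. The simplification over the transport argument is that the iWGAN objective tolerates a small error in the law of the reconstruction. An encoder with finitely many values is therefore enough, and no exact transport map or inverse of $G$ is needed.

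The three proofs are independent of one another. Beyond basic measure theory, they use only Hoeffding's inequality and the Kantorovich--Rubinstein formula on which the WGAN is based.

Section 2 states the existence and equivalence theorems and gives the counterexample. Section 3 states the generalization bound, and Section 4 concludes. The proofs are in the Appendix.

\section{The iWGAN Model}

All encoders and generators are Borel maps. We begin with the existence of an encoder that has Gaussian output and loses no information.

\begin{theorem}\label{thm:exist}
Let $X$ take values in a complete separable metric space $\cX$, with $\PP(X=x)=0$ for every $x$. For every $p\ge1$ there are Borel maps $Q^*:\cX\to\R^p$ and $G^*:\R^p\to\cX$ such that $Q^*(X)\sim N(0,I_p)$ and $G^*(Q^*(x))=x$ for every $x\in\cX$.
\end{theorem}

Theorem 1 of CGW is the case of a continuous random variable on a compact $d$-dimensional Riemannian manifold, with $p=\max\{d(d+5)/2,\ d(d+3)/2+5\}$. Removing the Nash embedding also closes a gap. The embedded law is singular, so its Rosenblatt transform need not be uniform. For the uniform law on the unit circle in the first two coordinates of $\R^7$, the second coordinate of that transform is almost surely $1/2$ or $1$.

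A continuous map on a compact space is bounded, so on such a space $Q^*$ cannot be continuous. For this reason we shall not require $Q^*$ to belong to the encoder class.

\subsection{The equivalence theorem}

From now on $\cX$ is a closed subset of a Euclidean space, and $\cF$ is the class of bounded $1$-Lipschitz functions on it. For integrable random vectors $Y,Y'$ in $\cX$, the Kantorovich--Rubinstein formula \citep[Theorem 5.10 and Remark 6.5]{villani} reads
\begin{equation}\label{eq:KR}
W_1(P_Y,P_{Y'}):=\inf_{\text{couplings}}\E\|Y-Y'\|=\sup_{f\in\cF}\big\{\E f(Y)-\E f(Y')\big\}.
\end{equation}
In particular, $W_1$ satisfies the triangle inequality.

Fix classes $\cG$ of generators and $\cQ$ of encoders. The iWGAN loss is
\[
L(G,Q,f)=\E\|X-G(Q(X))\|+\E f(G(Q(X)))-\E f(G(Z)).
\]
We assume that $X$ and each $G(Z)$ are integrable. We discard pairs for which $G(Q(X))$ is not integrable, since their loss is infinite. By \eqref{eq:KR},
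\begin{equation}\label{eq:J}
J(G,Q):=\sup_{f\in\cF}L(G,Q,f)=\E\|X-G(Q(X))\|+W_1(P_{G(Q(X))},P_{G(Z)}).
\end{equation}
The iWGAN objective and the duality gap are
\begin{align*}
\overline W_1(P_X,P_{G(Z)})&=\inf_{Q\in\cQ}J(G,Q),\\
\mathrm{DualGap}(G,Q,f)&=J(G,Q)-\inf_{G'\in\cG,\,Q'\in\cQ}L(G',Q',f).
\end{align*}
Both will be compared with
\[
\Delta(G,Q)=W_1(P_X,P_{G(Q(X))})+W_1(P_{G(Q(X))},P_{G(Z)}).
\]

Call $\cQ$ \emph{universal for $G$} if, for every Borel map $R:\cX\to\R^p$ with finitely many values,
\begin{equation}\label{eq:U}
\inf_{Q\in\cQ}\E\|G(Q(X))-G(R(X))\|=0.
\end{equation}
The class of all Borel encoders is universal for every $G$. If $G$ is bounded and continuous, bounded convergence shows that every class that is dense for convergence in $P_X$-probability is universal. One example is the class of continuous encoders. Another is the class of networks with one hidden layer of unrestricted width and a bounded nonconstant activation, which is dense in $L^1(P_X)$ by Theorem 1 of \citet{hornik}. Thus \eqref{eq:U} makes precise the universal approximation property to which CGW appeal informally.

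\begin{theorem}\label{thm:main}
(a). For every generator $G$ and every class $\cQ$,
\begin{equation}\label{eq:chain}
W_1(P_X,P_{G(Z)})\le\inf_{Q\in\cQ}\Delta(G,Q)\le\overline W_1(P_X,P_{G(Z)}).
\end{equation}
The three quantities are equal if $\cQ$ is universal for $G$ and some Borel map $Q^*$, in $\cQ$ or not, satisfies $Q^*(X)\sim P_Z$.

\noindent(b). Suppose that $\inf_{\cG\times\cQ}J=0$. This holds when the classes contain a pair $(G^*,Q^*)$ as in Theorem \ref{thm:exist}. Then every $(\widetilde G,\widetilde Q,\widetilde f)\in\cG\times\cQ\times\cF$ satisfies
\[
\mathrm{DualGap}(\widetilde G,\widetilde Q,\widetilde f)\ge J(\widetilde G,\widetilde Q)\ge\Delta(\widetilde G,\widetilde Q).
\]
Suppose also that the triple is a saddle point, that is,
\[
L(\widetilde G,\widetilde Q,f)\le L(\widetilde G,\widetilde Q,\widetilde f)\le L(G,Q,\widetilde f)\qquad\text{for all }(G,Q,f)\in\cG\times\cQ\times\cF.
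\]
Then the duality gap and $\overline W_1(P_X,P_{\widetilde G(Z)})$ vanish, and $X=\widetilde G(\widetilde Q(X))$ almost surely.
\end{theorem}

This contains every conclusion of Theorem 2 of CGW, with two changes of hypothesis. They assert the equalities in (a) without \eqref{eq:U}, assuming that the classes contain $G^*$ and $Q^*$. They assert the last sentence of (b) for a ``fixed solution'' with $\widetilde G(Z)\sim P_X$ and $\widetilde Q(X)\sim P_Z$. If a solution means a saddle point, our (b) is their (b) at full strength, and the two distributional conditions are not needed. If it means an arbitrary triple, their assertion is false.

\subsection{A counterexample}

Let $X$ be uniform on the unit circle in $\R^2$, and take $(G^*,Q^*)$ from Theorem \ref{thm:exist}. Put $G=-G^*$, $\cG=\{G^*,G\}$ and $\cQ=\{Q^*\}$. These classes meet the assumptions of CGW. Both $G(Z)$ and $G(Q^*(X))=-X$ have law $P_X$, so $L(G,Q^*,f)=2$ for every $f$. Hence
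\[
W_1(P_X,P_{G(Z)})=\Delta(G,Q^*)=0,\qquad \overline W_1(P_X,P_{G(Z)})=2,
\]
and universality cannot simply be dropped from (a).

Moreover, $G(Z)\sim P_X$ and $Q^*(X)\sim P_Z$, yet $G(Q^*(X))\ne X$ and $\mathrm{DualGap}(G,Q^*,f)\ge2$. This remains so however much $\cG$ and $\cQ$ are enlarged. The printed proof identifies $\E\|X-G(Q(X))\|$ with $W_1(P_X,P_{G(Q(X))})$, whereas the former is the cost of one particular coupling.

\section{Generalization Error Bound}

Let $x_1,\dots,x_n\sim P_X$ and $z_1,\dots,z_m\sim P_Z$ be independent. The empirical objective is
\[
\widehat{\overline W}_1=\inf_{Q\in\cQ}\sup_{f\in\cF}\Big[\frac1n\sum_{i=1}^n\big\{\|x_i-G(Q(x_i))\|+f(G(Q(x_i)))\big\}-\frac1m\sum_{j=1}^m f(G(z_j))\Big].
\]
We allow $m=\infty$, which means that the last average is replaced by $\E f(G(Z))$ and that $1/m=0$. CGW take $m=n$ in their algorithm and $m=\infty$ in their proof. In this section $\cF$ may be any class of $1$-Lipschitz functions for which \eqref{eq:KR} holds for the pair $X,G(Z)$. This covers the full class, and any class of $1$-Lipschitz networks that contains an optimal discriminator.

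\begin{theorem}\label{thm:gen}
Let $\cX\subset\{x:\|x\|\le B\}$, fix a generator $G:\R^p\to\cX$, and let $\cQ$ be any class of encoders. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:gen}
W_1(P_X,P_{G(Z)})\le\widehat{\overline W}_1+B\sqrt{2\Big(\frac1n+\frac1m\Big)\log\frac1\delta}.
\end{equation}
In particular, if $m\ge n/8$, which includes $m=n$ and $m=\infty$, then on the same event
\begin{equation}\label{eq:old}
W_1(P_X,P_{G(Z)})\le\widehat{\overline W}_1+2\widehat{\mathfrak R}_n(\cF)+3B\sqrt{\frac2n\log\frac2\delta},
\end{equation}
where $\widehat{\mathfrak R}_n(\cF)=\E_\sigma\sup_{f\in\cF}n^{-1}\sum_i\sigma_if(x_i)$ and the $\sigma_i$ are independent uniform signs.
\end{theorem}

Inequality \eqref{eq:old} is Theorem 3 of CGW. The error term in \eqref{eq:gen} depends neither on the dimension nor on the size of $\cF$, and universality is not assumed. As in their statement, $G$ is fixed before the samples are drawn. For $m=\infty$ their argument also yields an event that does not depend on $G$. That uniformity is not part of their theorem, and we do not claim it for \eqref{eq:gen}.

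\section{Conclusion}

Each of the three theorems comes from one elementary construction. Coding points by digits gives the exact autoencoder. Cutting small cells gives the equivalence with the WGAN. Freezing a discriminator gives the generalization bound. For an encoder network of fixed size, the iWGAN objective is still an upper bound on the Wasserstein distance, but our results do not say that the bound is tight. It would be useful to estimate the difference in terms of the architecture.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem 1}

\emph{Coding by a real number.} Let $\rho$ be the metric and let $a_1,a_2,\dots$ be dense in $\cX$. Let $n_k(x)$ be the least $n$ with $\rho(x,a_n)<1/k$, and put
\[
T(x)=\sum_{k\ge1}3^{-(n_1(x)+\dots+n_k(x))}.
\]
The map $T$ is Borel. Its values lie in the set $C$ of numbers in $[0,1]$ whose ternary expansion consists of zeros and infinitely many ones. This set is Borel and Lebesgue-null. For $t\in C$, the positions $n_1,\ n_1+n_2,\dots$ of the ones determine each $n_k$ as a Borel function of $t$. Define $S(t)=\lim_k a_{n_k}$ if $t\in C$ and this sequence is Cauchy, and $S(t)=a_1$ for all other real $t$. The Cauchy condition is Borel, so $S$ is Borel. By construction, $S(T(x))=x$ for all $x$.

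\medskip
\noindent\emph{Matching the laws.} Since $T$ is injective, $T(X)$ has a continuous distribution function $F$, and so $F(T(X))$ is uniform on $[0,1]$. For $u\in[0,1]$ let $F^-(u)=\min\{t\in[0,1]:F(t)\ge u\}$. The variable $F^-(F(T(X)))$ is at most $T(X)$ and has the same law, so the two are equal almost surely. Thus $\alpha=F\circ T$ and $\beta=S\circ F^-$ satisfy
\[
\alpha(X)\text{ is uniform},\qquad \beta(\alpha(X))=X\ \text{ a.s.}
\]
The same construction for $Z$ in $\R^p$ gives maps $\alpha'$ and $\beta'$. For $U=\alpha'(Z)$ we have $\beta'(U)\sim P_Z$ and $\alpha'(\beta'(U))=U$ almost surely. Both properties depend only on the law of $U$, so they also hold for $U=\alpha(X)$. Hence $Q_0=\beta'\circ\alpha$ and $G_0=\beta\circ\alpha'$ satisfy $Q_0(X)\sim P_Z$ and $G_0(Q_0(X))=X$ almost surely.

\medskip
\noindent\emph{The exceptional points.} The set $K=C\times\R^{p-1}$ is $P_Z$-null. Therefore the Borel set $E=\{x:G_0(Q_0(x))=x,\ Q_0(x)\notin K\}$ has $P_X(E)=1$. Put
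\[
Q^*(x)=\begin{cases}Q_0(x),&x\in E,\\ (T(x),0,\dots,0),&x\notin E,\end{cases}
\qquad
G^*(z)=\begin{cases}G_0(z),&z\notin K,\\ S(z^{(1)}),&z\in K,\end{cases}
\]
where $z^{(1)}$ is the first coordinate of $z$. Then $Q^*(X)\sim P_Z$, and $G^*(Q^*(x))=x$ both on and off $E$. \qed

\subsection*{B. Proof of Theorem 2}

(a). For every $Q$,
\begin{equation}\label{eq:three}
W_1(P_X,P_{G(Z)})\le\Delta(G,Q)\le J(G,Q).
\end{equation}
The first step is the triangle inequality. The second follows from \eqref{eq:J}, because $(X,G(Q(X)))$ is a coupling of its marginals. Taking infima gives \eqref{eq:chain}.

For the equalities, let $(X,Y)$ be any coupling of $P_X$ and $P_{G(Z)}$, and let $\varepsilon>0$. It suffices to find $Q\in\cQ$ with $J(G,Q)\le\E\|X-Y\|+6\varepsilon$.

First we round $Y$ and $X$. Choose $c_1,c_2,\ldots\in\R^p$ whose images under $G$ are dense in $G(\R^p)$. Almost surely $Y$ lies in the closure of this set, so dominated convergence gives a $k$ with $\E\min_{j\le k}\|Y-G(c_j)\|\le\varepsilon$. Let $N$ be the least index attaining the minimum. Partition $\cX$ into countably many nonempty Borel cells $A_i$ of diameter at most $\varepsilon$. Fix a point in each cell, and let $X'$ be the chosen point of the cell that contains $X$.

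Next we cut the cells. Let $h$ be the first coordinate of $Q^*$. Since $h(X)$ has no atoms, the function $t\mapsto\PP(X\in A_i,\ h(X)\le t)$ rises continuously from $0$ to $P_X(A_i)$ on $[-\infty,\infty]$. Cutting at suitable levels of $h$ therefore partitions $A_i$ into Borel sets $A_{i1},\dots,A_{ik}$ with
\[
P_X(A_{ij})=\PP(X\in A_i,\ N=j).
\]
Put $R=c_j$ on $A_{ij}$. Then $(X',R(X))$ and $(X',c_N)$ have the same law, so
\begin{align*}
\E\|X-G(R(X))\|&\le\varepsilon+\E\|X'-G(c_N)\|\le\E\|X-Y\|+3\varepsilon,\\
W_1(P_{G(R(X))},P_{G(Z)})&\le\E\|G(c_N)-Y\|\le\varepsilon.
\end{align*}
By \eqref{eq:U}, some $Q\in\cQ$ has $\E\|G(Q(X))-G(R(X))\|\le\varepsilon$. Replacing $R$ by $Q$ increases each left-hand side by at most $\varepsilon$. Adding the two bounds gives the required estimate for $J(G,Q)$.

\medskip
\noindent(b). A pair as in Theorem \ref{thm:exist} has $G^*(Q^*(X))=X$ and $Q^*(X)\sim P_Z$, so both terms of $J(G^*,Q^*)$ vanish. Whenever $\inf J=0$, we have $\inf_{G,Q}L(G,Q,\widetilde f)\le\inf_{G,Q}J(G,Q)=0$. The duality gap is thus at least $J(\widetilde G,\widetilde Q)$, which is at least $\Delta(\widetilde G,\widetilde Q)$ by \eqref{eq:three}.

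At a saddle point, both terms in the definition of the gap equal $L(\widetilde G,\widetilde Q,\widetilde f)$. The gap is then zero, and so is $J(\widetilde G,\widetilde Q)$. This gives $\overline W_1(P_X,P_{\widetilde G(Z)})=0$ and, by \eqref{eq:J}, $\E\|X-\widetilde G(\widetilde Q(X))\|=0$. \qed

\subsection*{C. Proof of Theorem 3}

We use Theorem 2 of \citet{hoeffding}: if $V$ is a sum of independent variables that lie in intervals of lengths $\ell_k$, then $\PP(V<\E V-t)\le\exp(-2t^2/\sum_k\ell_k^2)$ for $t>0$.

Fix $f\in\cF$ and put
\[
V=\frac1n\sum_{i=1}^nf(x_i)-\frac1m\sum_{j=1}^mf(G(z_j)).
\]
For every $Q$, the Lipschitz property gives $f(x_i)\le\|x_i-G(Q(x_i))\|+f(G(Q(x_i)))$. Hence $V\le\widehat{\overline W}_1$. The values of $f$ on $\cX$ lie in an interval of length $2B$, so Hoeffding's inequality applies with $\sum_k\ell_k^2=4B^2(1/n+1/m)$. Let $t$ be the last term of \eqref{eq:gen}. The event $\{\E V\le V+t\}$ has probability at least $1-\delta$, and on it
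\[
\E f(X)-\E f(G(Z))=\E V\le\widehat{\overline W}_1+t.
\]
Taking $f$ optimal in \eqref{eq:KR} proves \eqref{eq:gen}. If the supremum is not attained, use a maximizing sequence: with probability at least $1-\delta$ infinitely many of the corresponding events occur, and \eqref{eq:gen} follows in the limit.

Finally, $\widehat{\mathfrak R}_n(\cF)\ge0$, since it is the mean of a supremum of centered variables, and $1/n+1/m\le9/n$ when $m\ge n/8$. So \eqref{eq:gen} implies \eqref{eq:old}. \qed

\end{document}
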